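# Data-Driven Min-Max MPC Beyond Robust Feasibility: The Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive model predictive control (MPC) can typically start only if the offline data already admit a robust controller. We study how much constraint margin is needed when they do not. For linear systems with measured state, instantaneously bounded noise and full-rank data, we define an index $\Psi$ of the data by a convex program. Its maximizer is the prediction model of a one-step min-max MPC scheme that needs no online excitation and stores finitely many samples. Suppose that every data-consistent system, if it were known, could be kept in a given ellipsoid from rest. Then the scheme keeps the unknown system in that ellipsoid enlarged by a factor that depends only on the correspondingly weighted index, and not on the dimension. Conversely, if some model fits the data with positive slack, the state part $\Psi_A$ of the index gives a lower bound on the peak of every deterministic causal controller. The bounds meet when the input matrix is known and has full row rank and the input is unconstrained. The smallest worst-case peak is then $\exp((\tfrac12+o(1))\Psi_A)$, provided that the slack stays bounded away from zero and $\Psi_A$ grows faster than the logarithm of the data length.

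## 1 Introduction

Noisy data determine a linear time-invariant (LTI) system only up to a set of consistent models. The informativity framework looks for a controller that works for this entire set [3]. Under an instantaneous noise bound, such controllers can be computed from linear matrix inequalities (LMIs) with one multiplier per sample [4, 5]. Xie, Berberich and Allgöwer [1] combined these LMIs with the min-max MPC approach of [2]. They proved constraint satisfaction and robust stability for a robust scheme and for an adaptive scheme that appends the online data.

Both schemes solve the same problem at the initial time. Hence the adaptive scheme can start only if a single gain already stabilizes all consistent systems. Similar requirements are standard in robust adaptive MPC [6, 7]. This leaves open which offline data allow *some* adaptive controller to respect the constraints, and how such a controller can be found.

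In this paper, we address these questions through a convex index $\Psi$ of the data. For full-rank data, we prove the following.

- **Sufficiency.** We propose an adaptive min-max MPC scheme that requires no common gain. If the model-based controllers share a contractive set, learning costs an overshoot factor of at most $\mathrm e^{\Psi/2}$ for a suitably weighted index (Theorem 1). If each consistent system is merely feasible on its own, the factor is at most $8\exp(O(\Psi+\Psi^2))$ with absolute constants (Theorem 2). Both system matrices may be unknown, and the system may be underactuated.
- **Necessity.** For $T$ samples that can be fitted with a fixed positive slack, every deterministic causal controller has a worst-case peak of at least $(\mathrm eT)^{-O(1)}\mathrm e^{(1-\epsilon)\Psi_A/2}$, for each fixed $\epsilon\in(0,1)$ (Theorem 3).
- **Optimality.** For a known input matrix of full row rank and unconstrained inputs, the scheme has peak at most $25(1+\Psi_A)\mathrm e^{\Psi_A/2}$ (Theorem 4). With fixed slack and $\Psi_A\gg\log T$, a convex program thus gives the optimal exponent for each individual data set.

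Pairing a consistent model with a model-based robust controller is an established idea, developed in general form in [12, 13]. For models in a spectral-norm ball, transients exponential in the dimension are unavoidable [14], and for fully actuated systems with $n$ states, [15] achieves a gain of the form $(\mathrm{const}\cdot n)^{O(n)}$. The exact minimax peak of a scalar system was found in [16], which leaves higher dimensions open. Further related results are an explicitly solved quadratic game for a class of fully actuated systems [17], exponential bounds for projection estimators [18], and nearly dimension-free regret for structured parameters [19]. In contrast, our upper and lower bounds are computed from the given samples. Recent MPC schemes relax the common gain [8], use certainty equivalence [9], or plan for future learning [10, 11]. To our knowledge, they come with no converse over all controllers.

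Section 2 introduces the index and its key property. Section 3 presents the scheme and its guarantees. Section 4 proves the lower bound and optimality. Section 5 contains two examples, and Section 6 concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The closed unit ball is $\mathbb B$, and $\mathcal E(Z)=Z^{1/2}\mathbb B$ for $Z\succeq0$. Logarithms are natural, $\mathrm e$ is Euler's number, and $\log^+=\max\{\log,0\}$.

## 2 Preliminaries

Section 2.1 describes the setting. Section 2.2 defines the index and shows that large prediction errors decrease it.

### 2.1 Problem Setup

We consider the system

$$x_{t+1}=A_sx_t+B_su_t+w_t=\theta_sz_t+w_t,\tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t,u_t)$ and $\theta_s=[A_s\ B_s]$. We are given $T$ offline transitions $\mathcal D_f=\{(z_i^f,y_i^f)\}_{i=1}^T$ of (1), where $z_i^f=(x_i^f,u_i^f)$ and $y_i^f$ is the successor state. They may form one trajectory, as in [1], or come from several experiments. We set $\Lambda=1+\log T$.

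**Assumption 1.** The offline and online noise satisfies $\|w\|\le1$.

The bound $\|w\|_G\le1$ of [1] reduces to this by the change of state $x\mapsto G^{1/2}x$. We treat two cases together.

- **Case U (both matrices unknown).** $\Theta=\mathbb R^{n\times(n+m)}$, and $\mathcal M$ is the cone of positive semidefinite matrices of size $n+m$.
- **Case K (known input matrix).** $\Theta=\{[A\ B_s]:A\in\mathbb R^{n\times n}\}$ and $\mathcal M=\{\operatorname{diag}(M_x,0):M_x\succeq0\}$.

**Assumption 2.** In Case U, the vectors $z_i^f$ span $\mathbb R^{n+m}$. In Case K, the vectors $x_i^f$ span $\mathbb R^n$.

The set of consistent systems

$$\mathcal C_f=\{\theta\in\Theta:\|y_i^f-\theta z_i^f\|\le1\ \text{for all }i\}$$

is then compact. The constraint set is $\mathcal Z=\{(x,u):\|x\|_{S_x}\le1,\ \|u\|_{S_u}\le1\}$, with $S_x\succeq0$ and $S_u\succ0$. A *causal controller* is any sequence of deterministic maps $(x_0,\dots,x_t)\mapsto u_t$. It may depend on the offline data.

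### 2.2 Data-driven Adaptation Index

Let $g(s)=s/\mathrm e$ for $0\le s\le\mathrm e$ and $g(s)=\log s$ for $s\ge\mathrm e$. This is the concave envelope of $\log^+$. For $N\succeq0$, let $\phi(N)=\sum_jg(\lambda_j(N))$. Then

$$\phi(N)=\min_{0\prec Y\preceq I}\Big\{\tfrac1{\mathrm e}\operatorname{tr}(YN)-\log\det Y\Big\}=\max_{K\succeq N,\ K\succ0}\Big\{\tfrac1{\mathrm e}\operatorname{tr}(N-K)+\log\det K\Big\}.\tag{2}$$

To see this, work in an eigenbasis of $N$. By Hadamard's inequality, diagonal $Y$ and $K$ are optimal, and the scalar identities are elementary. The first formula shows that $\phi$ is concave. Since $\phi(0)=0$, we also have $\phi(\sigma N)\le\sigma\phi(N)$ for $\sigma\ge1$.

For a finite set $\mathcal D\supseteq\mathcal D_f$ of transitions of (1) and a weight $\Sigma\succ0$, the *adaptation index* is

$$\begin{aligned}\Psi(\mathcal D,\Sigma)=\max_{\theta\in\Theta,\ M\in\mathcal M}\ &\phi(\Sigma^{1/2}M\Sigma^{1/2})\\ \text{s.t. }\ &\|y-\theta z\|^2+z^\top Mz\le1\quad\text{for all }(z,y)\in\mathcal D.\end{aligned}\tag{3}$$

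The feasible set is compact and contains $(\theta_s,0)$. Hence the maximum is attained and nonnegative. By the second formula in (2), problem (3) is a convex determinant maximization problem [23] of size polynomial in $n$, $m$ and $|\mathcal D|$.

**Lemma 1.** Let $(\hat\theta,M)$ be any maximizer of (3), with value $\Psi$. Let $\Psi'$ be the value after a further transition $(z,y)$ of (1) is added to $\mathcal D$. Then, for every $\mu>0$,

$$\|y-\hat\theta z\|^2\le\mathrm e^{\mu}\Big(\frac1{\mathrm e\mu}+\|z\|_{\Sigma^{-1}}^2\Big)\mathrm e^{\Psi-\Psi'}.\tag{4}$$

**Proof.** Replacing $z,\theta,M$ by $\Sigma^{-1/2}z,\ \theta\Sigma^{1/2},\ \Sigma^{1/2}M\Sigma^{1/2}$ throughout, we may assume $\Sigma=I$. Let $(\theta',M')$ be a maximizer of the enlarged problem. Put $D=\theta'-\hat\theta$ and $v=y-\hat\theta z$. We may assume $v\ne0$.

**Part I:** For vectors $a,b$ and $\lambda\in(0,1)$,

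$$\|a-\lambda b\|^2+\lambda(1-\lambda)\|b\|^2=(1-\lambda)\|a\|^2+\lambda\|a-b\|^2.\tag{5}$$

Applied to each sample in $\mathcal D$, this shows that

$$\big(\hat\theta+\lambda D,\ (1-\lambda)M+\lambda[M'+(1-\lambda)D^\top D]\big)$$

is feasible for (3). Optimality and concavity give $\Psi\ge(1-\lambda)\Psi+\lambda\phi(M'+(1-\lambda)D^\top D)$. Rearranging and letting $\lambda\to0$, we obtain

$$\phi(M'+D^\top D)\le\Psi.\tag{6}$$

**Part II:** Let $Y$ attain the minimum in (2) for $M'+D^\top D$, and put $s=1+\mathrm e\mu\,z^\top Y^{-1}z$. The matrix $Y+\mathrm e\mu zz^\top$ has determinant $s\det Y$. It has at most one eigenvalue above $1$, and this eigenvalue is at most $1+\mathrm e\mu\|z\|^2$. Lowering it to $1$ gives a matrix $Y'$ with

$$0\prec Y'\preceq I,\qquad Y'\preceq Y+\mathrm e\mu zz^\top,\qquad\det Y'\ge\frac{s\det Y}{1+\mathrm e\mu\|z\|^2}.$$

We bound $\Psi'=\phi(M')$ from above by using $Y'$ in (2), and we bound $\Psi$ from below by (6). The new constraint reads $z^\top M'z\le1-\|v-Dz\|^2$. Therefore

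$$\Psi-\Psi'\ge\tfrac1{\mathrm e}\|DY^{1/2}\|_F^2+\mu\|v-Dz\|^2-\mu+\log\frac{s}{1+\mathrm e\mu\|z\|^2}.$$

Since $\|v\|\le\|DY^{1/2}\|_F\|z\|_{Y^{-1}}+\|v-Dz\|$, the Cauchy–Schwarz inequality shows that the first two terms sum to at least $\mu\|v\|^2/s$. Finally, $c/s+\log s\ge1+\log c$ for all $c>0$. Hence

$$\Psi-\Psi'\ge1-\mu+\log\frac{\mu\|v\|^2}{1+\mathrm e\mu\|z\|^2},$$

which is (4). ∎

**Remark 1.** For $\mu=1$, the squared prediction error is at most $(1+\mathrm e\|z\|^2_{\Sigma^{-1}})\mathrm e^{\Psi-\Psi'}$. The estimate thus behaves as if its uncertainty were set by the designer's weight $\Sigma$, up to factors whose product over all added samples is at most $\mathrm e^{\Psi(\mathcal D_f,\Sigma)}$. Determinant criteria are classical in set-membership estimation [20] and cutting-plane methods [21]. Charging the logarithmic growth of the state to an estimation potential is also classical [22]. The contribution here is a potential that handles the noise at no cost in dimension and admits a matching converse.

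## 3 Adaptive Data-driven Min-Max MPC

We first state the scheme, then give an LMI condition for its ingredients, and finally prove the closed-loop guarantees.

### 3.1 Adaptive Min-Max MPC Problem

The following assumption allows the input to depend on the model.

**Assumption 3.** There are $Z\succ0$, $\rho\in(0,1)$, $\beta\ge1$ and norms $|\cdot|_\theta$ on $\mathbb R^n$ such that, for all $\theta,\theta'\in\mathcal C_f$:

a) $|x|_{\theta'}\le\beta|x|_\theta$ for all $x$;

b) if $|x|_\theta\le1$, there is $u$ such that $z=(x,u)\in\mathcal E(Z)$ and $|\theta z+v|_\theta\le\rho$ for all $v\in\mathbb B$.

Choose $\bar r>1$, $\sigma\ge1$ and $\mu>0$ such that

$$q:=\Big[\mathrm e^\mu\Big(\frac1{\mathrm e\mu\bar r^2}+\frac1\sigma\Big)\Big]^{1/2}<1.\tag{7}$$

Every $\bar r>1$ is possible, by taking $\mu=1$ and $\sigma$ large. Given an estimate $\hat\theta_t$, let $r_t=\max\{\bar r,|x_t|_{\hat\theta_t}\}$. With $z=(x_t,u)$ and an input weight $R\succ0$, the online problem is

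$$\begin{aligned}\min_u\ \max_{\|v\|\le r_t}\ &\|u\|_R^2+|\hat\theta_tz+v|_{\hat\theta_t}^2\\ \text{s.t. }\ &\|z\|_{Z^{-1}}\le r_t,\qquad|\hat\theta_tz+v|_{\hat\theta_t}\le\rho r_t\ \text{ for all }\|v\|\le r_t.\end{aligned}\tag{8}$$

This problem is convex. The analysis uses only its constraints, so the objective may be replaced by any other, for example a cost over a longer horizon.

**Algorithm 1** (Adaptive min-max MPC scheme).

1. Set $t=0$ and $\mathcal D=\mathcal D_f$. Solve (3) with $\Sigma=\sigma Z$ to obtain $\hat\theta_0$.
2. Solve (8), apply the resulting input $u_t$, and measure $x_{t+1}$.
3. If $\|x_{t+1}-\hat\theta_tz_t\|>r_t$, add $(z_t,x_{t+1})$ to $\mathcal D$ and solve (3) again to obtain $\hat\theta_{t+1}$. We call this an *update*. Otherwise, discard the sample and set $\hat\theta_{t+1}=\hat\theta_t$.
4. Increase $t$ by one and return to step 2.

### 3.2 Design based on LMIs

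As in [1, 4, 5], define $\Pi_f(\tau)=\sum_i\tau_i\big(\operatorname{diag}(I_n,0)-p_ip_i^\top\big)$ with $p_i=(y_i^f,-z_i^f)$. For $\tau\ge0$ and $\theta\in\mathcal C_f$, we have $[I\ \theta]\Pi_f(\tau)[I\ \theta]^\top\succeq0$.

**Proposition 1.** Fix $\alpha,\rho\in(0,1)$. For $H\succ0$, $W\succ0$ and $L\in\mathbb R^{m\times n}$, put

$$H_1=\alpha\Big(\rho^2H-\frac{I}{1-\alpha}\Big),\qquad Z_1=\begin{bmatrix}H\\L\end{bmatrix}H^{-1}\begin{bmatrix}H\\L\end{bmatrix}^\top,\qquad Z_2=\operatorname{diag}(0_n,W).$$

Suppose that, for some $\tau\ge0$,

$$H_1\succ0,\qquad\operatorname{diag}(H_1,\,Z_2-Z_1)\succeq\Pi_f(\tau).\tag{9}$$

Then Assumption 3 holds with $|x|_\theta=\|x\|_{H^{-1}}$, $\beta=1$ and $Z=2(Z_1+Z_2)$.

**Proof.** Let $\theta=[A\ B]\in\mathcal C_f$ and $A_L=A+BLH^{-1}$. Multiplying (9) by $[I\ \theta]$ and its transpose gives $A_LHA_L^\top\preceq H_1+BWB^\top$. Thus, for $x\in\mathcal E(H)$, we can write $A_Lx=H_1^{1/2}a+BW^{1/2}b$ with $\|a\|^2+\|b\|^2\le1$. The input $u=LH^{-1}x-W^{1/2}b$ gives $z\in\mathcal E(Z_1)+\mathcal E(Z_2)$ and $\theta z\in\mathcal E(H_1)$. Comparing support functions yields

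$$\mathcal E(P_1)+\mathcal E(P_2)\subseteq\mathcal E\big(P_1/\lambda+P_2/(1-\lambda)\big)\quad\text{for }\lambda\in(0,1).$$

Taking $\lambda=1/2$ gives $z\in\mathcal E(Z)$. Taking $\lambda=\alpha$ gives $\theta z+\mathbb B\subseteq\rho\,\mathcal E(H)$. ∎

**Remark 2.** A Schur complement turns (9) into an LMI in $(H,L,W,\tau)$. For $W=0$, it would require a common gain, as in [1]. The term $W$ permits a model-dependent input, as in the quadratic stabilizability test of [3]. With these norms, the S-lemma turns (8) into a semidefinite program (SDP).

### 3.3 Closed-loop Guarantees

Define

$$\Psi_0=\Psi(\mathcal D_f,\sigma Z),\qquad\kappa=\max\Big\{1,\frac{\log\beta}{\log(1/q)}\Big\},\qquad\Gamma=\mathrm e^{\kappa\Psi_0/2}.$$

If the norm is common to all models, then $\beta=1$ and $\Gamma=\mathrm e^{\Psi_0/2}$.

**Theorem 1.** Suppose Assumptions 1–3 and (7) hold. For every initial state and every admissible noise sequence, Algorithm 1 has the following properties.

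i) Problems (3) and (8) are always feasible, and there are at most $\Psi_0/(2\log(1/q))$ updates.

ii) For all $t$, we have $r_t\le\Gamma\max\{\bar r,\rho^tr_0\}$. Moreover, $|x_t|_{\hat\theta_t}\le\bar r$ for all but at most $\log(\Gamma r_0/\bar r)/\log(1/\rho)$ times $t\ge1$.

iii) For all $t$, we have $z_t\in\Gamma r_0\,\mathcal E(Z)$. In particular, the constraints hold at all times if $\Gamma r_0\,\mathcal E(Z)\subseteq\mathcal Z$.

**Proof.** Part I establishes feasibility and counts the updates. Part II bounds the growth in one step. Part III sums this bound.

**Part I:** The pair $(\theta_s,0)$ is always feasible for (3), and every maximizer has $\hat\theta_t\in\mathcal C_f$. Assumption 3b, scaled by $r_t$, shows that (8) is feasible.

Let $\Psi_t$ be the value of (3) at time $t$, and put $d_t=(\Psi_t-\Psi_{t+1})/2$. Then $d_t\ge0$ and $\sum_td_t\le\Psi_0/2$. Put $v_t=x_{t+1}-\hat\theta_tz_t$ and $a_t=\|v_t\|/r_t$. Since $r_t\ge\bar r$ and $\|z_t\|^2_{(\sigma Z)^{-1}}\le r_t^2/\sigma$, Lemma 1 gives

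$$1<a_t\le q\,\mathrm e^{d_t}\quad\text{at every update.}\tag{10}$$

Hence $d_t>\log(1/q)$ at every update, which proves i).

**Part II:** If there is no update at time $t$, then (8) gives $|x_{t+1}|_{\hat\theta_{t+1}}\le\rho r_t$.

At an update, (8) and the symmetry of the norm give $|\pm\hat\theta_tz_t+v_t/a_t|_{\hat\theta_t}\le\rho r_t$. The point $x_{t+1}/a_t$ lies on the segment between these two vectors. Using $\beta\le q^{-\kappa}$ and (10), we obtain

$$|x_{t+1}|_{\hat\theta_{t+1}}\le\beta a_t\rho r_t\le(a_t/q)^\kappa\rho r_t\le\mathrm e^{\kappa d_t}\rho r_t.$$

In both cases,

$$r_{t+1}\le\max\{\bar r,\ \mathrm e^{\kappa d_t}\rho r_t\}.\tag{11}$$

**Part III:** Induction on (11) gives $r_t\le\exp(\kappa\sum_{j<t}d_j)\max\{\bar r,\rho^tr_0\}$. This proves the first claim of ii). It also proves iii), because $z_t\in r_t\mathcal E(Z)$ and $r_0\ge\bar r$.

Further, $\log(r_{t+1}/r_t)$ is at most $\kappa d_t-\log(1/\rho)$ if $r_{t+1}>\bar r$, and at most $0$ otherwise. Summing over $t$ and using $r_t\ge\bar r$ proves the second claim of ii). ∎

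We next derive Assumption 3 from the feasibility of each consistent system on its own. This hypothesis is necessary for any controller to keep all consistent systems in an ellipsoid.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $Z_0\succ0$. Suppose that for each $\theta\in\mathcal C_f$ some causal controller, which may depend on $\theta$, keeps $z_t\in\mathcal E(Z_0)$ for the system $\theta$, for $x_0=0$ and all admissible noise. Put

$$\Psi=\Psi(\mathcal D_f,Z_0),\qquad\delta=\max_{\theta,\theta'\in\mathcal C_f}\|(\theta-\theta')Z_0^{1/2}\|.$$

Then there are norms and parameters for which Algorithm 1, started at $x_0=0$, makes at most $251\Psi$ updates and ensures

$$z_t\in8(2+2\delta)^{251\Psi}\,\mathcal E(Z_0)\quad\text{for all }t.\tag{12}$$

Moreover:

i) $\delta\le2\mathrm e^{\Psi/2}$, so the factor in (12) is at most $8\exp(126\Psi^2+450\Psi)$;

ii) if $\mathcal E(Z_0)\subseteq\chi\operatorname{conv}\{\pm z_i^f\}$, the factor is at most $8(\mathrm eT)^{370\chi^2\log(2+4\chi)}$.

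**Proof.** Part I constructs the norms. Part II compares them. Part III evaluates the constants. Write $\mathcal E=\mathcal E(Z_0)$. By linearity, each given controller can be scaled to keep $z_t\in\lambda\mathcal E$ under noise of size $\lambda$.

**Part I:** Call a set $S$ invariant for $\theta$ if every $x\in S$ admits $u$ with $z\in4\mathcal E$ and $\theta z+2\mathbb B\subseteq S$. This property is preserved by unions, reflection at the origin and convex hulls. Since $\mathcal E$ is compact, it is also preserved by closures. The largest invariant set $\mathcal X_\theta$ is therefore compact, convex and symmetric.

If a causal controller keeps $z_t\in4\mathcal E$ under noise of size $2$, then the states it can visit form an invariant set, so its initial state lies in $\mathcal X_\theta$. In particular, $0\in\mathcal X_\theta$. Invariance, symmetry and convexity then give $2\mathbb B\subseteq\mathcal X_\theta$. Let $|\cdot|_\theta$ be the norm with unit ball $\mathcal X_\theta$.

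We have $\mathcal X_\theta\subseteq R_0\mathbb B$ with $R_0=4\|Z_0\|^{1/2}$. Take $x\in\mathcal X_\theta$, an input $u$ as in the definition of invariance, and $v\in\mathbb B$. The point $p=\theta z+v$ satisfies $p+\mathbb B\subseteq\mathcal X_\theta$, and hence $(1+1/R_0)p\in\mathcal X_\theta$. Thus Assumption 3b holds with $Z=16Z_0$ and $\rho=R_0/(R_0+1)$.

**Part II:** Let $\beta=2+2\delta$ and $x\in\mathcal X_\theta$. The system $\theta$ has a noise-free trajectory $\bar z_t\in4\mathcal E$ starting at $x$. Start the system $\theta'$ at $x/\beta$, under noise of size $2$, and write $z_t=\bar z_t/\beta+\tilde z_t$. Then

$$\tilde x_0=0,\qquad\tilde x_{t+1}=\theta'\tilde z_t+w_t+(\theta'-\theta)\bar z_t/\beta.$$

The last two terms have total norm at most $2+4\delta/\beta$. Applying the scaled controller for $\theta'$ to $\tilde x$ gives $z_t\in(4/\beta+2+4\delta/\beta)\mathcal E=4\mathcal E$. Hence $x/\beta\in\mathcal X_{\theta'}$, which is Assumption 3a.

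**Part III:** Take $\mu=1$, $\bar r=2$ and $\sigma=4\mathrm e$. Then $q^2=1/2$, $\kappa=2\log\beta/\log2$ and $\Psi_0\le64\mathrm e\Psi$. Since $64\mathrm e/\log2<251$, Theorem 1 yields (12) and the bound on the updates.

For $\theta,\theta'\in\mathcal C_f$ and $D=\theta'-\theta$, identity (5) shows that $(\theta+D/2,\,D^\top D/4)$ is feasible for (3). Thus $\Psi\ge g(\delta^2/4)$, which proves i).

Under the hypothesis of ii), we have $\delta\le2\chi$ because $\|Dz_i^f\|\le2$ for all $i$. Let $M$ be optimal in (3) and let $\xi\sim\mathcal N(0,M)$. Each $\xi^\top z_i^f$ has variance at most $1$, so $\mathbb E\exp((\xi^\top z_i^f)^2/4)\le\sqrt2$. By Jensen's inequality, $\mathbb E\max_i(\xi^\top z_i^f)^2\le4\Lambda$. Since $g(s)\le s/\mathrm e$,

$$\mathrm e\Psi\le\operatorname{tr}(Z_0M)=\mathbb E\|Z_0^{1/2}\xi\|^2\le\chi^2\,\mathbb E\max_i(\xi^\top z_i^f)^2\le4\chi^2\Lambda.$$

Substituting into (12) proves ii). ∎

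**Remark 3.** The bounds contain no dimension, decay rate or condition number. By ii), extrapolating beyond the data by any fixed factor costs a margin that is only polynomial in the data length. The constants are not optimized. Unlike the norms of Proposition 1, those used in Theorem 2 need not be efficiently computable.

## 4 Limits of Adaptation

Section 4.1 shows that no controller can avoid a transient exponential in the index. Section 4.2 gives a class of systems for which Algorithm 1 attains the optimal exponent.

### 4.1 Lower Bound for All Controllers

The *state part* of the index is

$$\Psi_A=\max\big\{\phi(M):\ \theta\in\Theta,\ 0\preceq M\in\mathbb R^{n\times n},\ \|y_i^f-\theta z_i^f\|^2+\|x_i^f\|_M^2\le1\ \text{for all }i\big\}.\tag{13}$$

In Case K, it equals $\Psi(\mathcal D_f,I)$. The *slack* of the data is

$$s_f=1-\min_{\theta\in\Theta}\max_i\|y_i^f-\theta z_i^f\|^2\in[0,1].$$

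For example, $s_f\ge0.19$ if the offline noise stayed within $90\%$ of its bound.

We first show that replacing $\log^+$ by its concave envelope loses little. The argument is in the spirit of partial coloring in discrepancy theory [25].

**Lemma 2.** Suppose Assumption 2 holds. For every $n\times n$ matrix $M\succeq0$ and every $\eta\in(0,1)$, there is $\tilde M\succeq0$ with

$$\|x_i^f\|_{\tilde M}^2\le\mathrm e^\eta\|x_i^f\|_M^2\ \text{ for all }i,\qquad\sum_j\log^+\lambda_j(\tilde M)\ge\phi(M)-16\Lambda/\eta^2.$$

**Proof.** Let $\mathcal W$ be the span of the eigenvectors of $M$ with eigenvalues in $(0,\mathrm e]$. We leave $M$ unchanged on $\mathcal W^\perp$, where $g=\log^+$ on the spectrum, and may assume $\mathcal W\ne\{0\}$. On $\mathcal W$, write $M=\mathrm eK_0$ with $0\prec K_0\preceq I$. Let $\bar x_i$ be the nonzero projections of the $x_i^f$ onto $\mathcal W$. They span $\mathcal W$. Put

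$$a_i(K)=\frac{\bar x_i^\top K\bar x_i}{\bar x_i^\top K_0\bar x_i},\qquad\nu(K)=\operatorname{tr}(K-K^2),\qquad p=\frac{2\Lambda}\eta,\qquad\nu_0=\frac{8\Lambda}{\eta^2}.$$

We have $\log^+(\mathrm ek)\ge k-2k(1-k)$ for $k\in[0,1]$. Indeed, the right side is nonpositive on $[0,\frac12]$. On $[\frac12,1]$, the difference is concave and nonnegative at both ends. It therefore suffices to find $0\preceq K\preceq I$ with

$$\operatorname{tr}K=\operatorname{tr}K_0,\qquad\nu(K)\le\nu_0,\qquad\max_ia_i(K)\le\mathrm e^\eta,$$

and to replace $\mathrm eK_0$ by $\mathrm eK$.

If $\nu(K_0)\le\nu_0$, take $K=K_0$. Otherwise, let $K$ minimize the continuous function

$$f(K)=\frac1p\log\sum_ia_i(K)^p-\frac{2p}{\nu(K)}$$

over the compact set $\{0\preceq K\preceq I:\operatorname{tr}K=\operatorname{tr}K_0,\ \nu(K)\ge\nu_0\}$.

Suppose that $\nu:=\nu(K)>\nu_0$. Diagonalize $K$, with eigenvalues $k_j$, and put $n_j=k_j(1-k_j)$. Let $E$ be symmetric with zero diagonal and entries $E_{jl}=\pm\sqrt{n_jn_l}$, where the signs for $j<l$ are independent and uniform. The matrix $E$ is supported where $0<k_j<1$, so $K+sE$ is feasible for small $|s|$. Furthermore,

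$$\nu(K+sE)=\nu-s^2\operatorname{tr}E^2,\qquad\operatorname{tr}E^2=\nu^2-\sum_jn_j^2\ge\tfrac34\nu^2,$$

because $n_j\le\frac14$ and $\nu\ge1$. Hence the second term of $f(K+sE)$ has second derivative at most $-3p$ at $s=0$.

For every $x$, we have $\mathbb E(x^\top Ex)^2=4\sum_{j<l}n_jn_lx_j^2x_l^2\le2(x^\top Kx)^2$. The expected second derivative of the first term is therefore at most

$$(p-1)\frac{\sum_ia_i(K)^{p-2}\,\mathbb E\,a_i(E)^2}{\sum_ia_i(K)^p}\le2(p-1).$$

For some choice of signs, $f$ thus has a negative second derivative along $E$. This contradicts minimality. Hence $\nu(K)=\nu_0$, and

$$\log\max_ia_i(K)\le f(K)+\frac{2p}{\nu_0}\le f(K_0)+\frac\eta2\le\frac{\log T}p+\frac\eta2\le\eta.\qquad∎$$

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $s_f>0$. Let $\epsilon\in(0,1)$ and $\eta=\epsilon s_f/5$. For every causal controller and every unit vector $c\in\mathbb R^n$, there are $\theta\in\mathcal C_f$ and an admissible noise sequence such that the trajectory from $x_0=0$ satisfies

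$$\log|c^\top x_t|\ge\frac{1-\epsilon}2\Psi_A-\frac{8\Lambda}{\eta^2}\log\frac1\eta\tag{14}$$

at some time $t\le n+1$. The online noise is nonzero only at time $0$.

**Proof.** Part I selects a subspace of large uncertainty. Part II constructs a growing trajectory. Part III identifies a time-invariant system that generates it. Part IV makes this system consistent with the offline data.

**Part I:** Mix a maximizer of (13), with weight $1-\epsilon$, and the pair $(\theta^\circ,0)$, with weight $\epsilon$, where $\theta^\circ$ attains the slack. This gives $(\bar\theta,M)$ with $\phi(M)\ge(1-\epsilon)\Psi_A$. Its residuals $\omega_i=y_i^f-\bar\theta z_i^f$ satisfy $\|\omega_i\|^2+\|x_i^f\|_M^2\le1-5\eta$.

Apply Lemma 2. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\tilde M$ above $1$, with orthonormal eigenvectors $b_j$ spanning a subspace $\mathcal S$. Let $C\in\mathbb R^{k\times n}$ have rows $\sqrt{\lambda_j}\,b_j^\top$, and put $V_0=\prod_j\sqrt{\lambda_j}$. Then

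$$\|\omega_i\|^2+\|Cx_i^f\|^2\le\mathrm e^\eta(1-5\eta)\le\mathrm e^{-4\eta},\qquad\log V_0\ge\frac{1-\epsilon}2\Psi_A-\frac{8\Lambda}{\eta^2}.\tag{15}$$

If $k=0$, the right side of (14) is negative, and $\theta=\bar\theta$ with one of $w_0=\pm c$ gives $|c^\top x_1|\ge1$. We therefore assume $k\ge1$.

**Part II:** Let $\ell=\lceil2\Lambda/\eta^2\rceil$. Call $t$ *early* if $1\le t<k-\ell$. Put $\alpha_t=1$ for early $t$, and $\alpha_t=\eta$ for the remaining $t\in\{1,\dots,k\}$, of which there are at most $\ell+1$. Put $\alpha_0=h_0=1$.

For $t=0,\dots,k$, let the controller choose $u_t$ from $x_0,\dots,x_t$, and define

$$x_{t+1}=p_t+\alpha_th_to_{t+1},\qquad p_t=\bar\theta z_t+\sum_{j=1}^{t-1}\alpha_jo_{j+1}\xi_j^\top Cx_t.\tag{16}$$

Here $\xi_1,\dots,\xi_t$ is the Gram–Schmidt orthonormalization of $Cx_1,\dots,Cx_t$, and $h_t=\xi_t^\top Cx_t$ for $t\ge1$. It remains to choose the unit vectors $o_{t+1}$.

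The vectors $o_1,\dots,o_k$ will be orthonormal in $\mathcal S$. Let $\mathcal O_t$ be the orthogonal complement of $o_1,\dots,o_t$ in $\mathcal S$, and let the columns of $F_t$ be an orthonormal basis of it. Define

$$V_t=\big|\det[Cx_1\ \cdots\ Cx_t\ \ CF_t]\big|,$$

which agrees with Part I for $t=0$. If $V_t>0$, then $Cx_1,\dots,Cx_t$ are independent, so $\xi_t$ and $h_t>0$ are well defined. If also $t<k$, there is a unique $f_t\in\mathcal O_t$ with $C(p_t-f_t)\in\operatorname{span}\{Cx_1,\dots,Cx_t\}$. For any unit vector $o_{t+1}\in\mathcal O_t$, column operations give

$$V_{t+1}=|f_t^\top o_{t+1}+\alpha_th_t|\,V_t.$$

We choose $o_{t+1}$ as follows.

- If $t$ is early, then $\mathcal O_t\cap f_t^\perp$ has dimension at least $\ell$. Take $\ell$ orthonormal vectors in it, add them with independent uniform signs, and divide by $\sqrt\ell$.
- If $t<k$ is not early, take any unit vector in $\mathcal O_t$ with $f_t^\top o_{t+1}\ge0$.
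- If $t=k$, take $o_{k+1}=\pm c$ with $p_k^\top o_{k+1}\ge0$.

For every outcome of the signs, $V_{t+1}\ge\alpha_th_tV_t>0$ for $t<k$. Hence the construction is well defined, and

$$h_1\cdots h_k=V_k\ge V_0\prod_{t=1}^{k-1}\alpha_th_t.$$

Cancelling $h_1\cdots h_{k-1}$ gives

$$|c^\top x_{k+1}|\ge\alpha_kh_k\ge\eta^{\ell+1}V_0.$$

Since $\eta<1/5$, we have $\ell+1\le3\Lambda/\eta^2$ and $8\le5\log(1/\eta)$. Together with (15), this yields (14) for $t=k+1$.

**Part III:** Define

$$\Delta=\sum_{t=1}^k\alpha_to_{t+1}\xi_t^\top C,\qquad\theta=\bar\theta+[\Delta\ \ 0]\in\Theta.$$

We have $x_0=0$, and $\xi_j^\top Cx_t=0$ for $j>t$. Therefore (16) reads $x_1=\theta z_0+o_1$ and $x_{t+1}=\theta z_t$ for $1\le t\le k$. The constructed sequence is thus the closed-loop trajectory of the fixed system $\theta$, with $w_0=o_1$ and no further noise.

**Part IV:** Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ contains the early terms. The vectors $\xi_t$ are orthonormal, as are $o_2,\dots,o_k$, and $o_{k+1}$ is a unit vector. Hence

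$$\|\Delta_1x\|\le\|Cx\|,\qquad\|\Delta_2x\|\le\sqrt2\,\eta\|Cx\|.$$

Consider the cross terms

$$X_i=-\omega_i^\top\Delta_1x_i^f=-\sum_{t\text{ early}}(\omega_i^\top o_{t+1})(\xi_t^\top Cx_i^f).$$

For early $t$, the vector $\xi_t$ is determined before $o_{t+1}$ is drawn. Conditionally on the past, the bound $\cosh s\le\mathrm e^{s^2/2}$ gives $\mathbb E\exp(a^\top o_{t+1})\le\exp(\|a\|^2/(2\ell))$ for every $a$. Successive conditioning shows that, for all $\lambda$,

$$\mathbb E\exp\Big(\lambda X_i-\frac{\lambda^2\|\omega_i\|^2}{2\ell}\sum_{t\text{ early}}(\xi_t^\top Cx_i^f)^2\Big)\le1.$$

The sum is at most $\|Cx_i^f\|^2$. Chernoff's bound therefore gives

$$\mathbb P\big(X_i>\eta\|\omega_i\|\|Cx_i^f\|\big)\le\mathrm e^{-\eta^2\ell/2}<1/T.$$

Fix an outcome in which none of these $T$ events occurs. Then $\|\omega_i-\Delta_1x_i^f\|^2\le(1+\eta)(\|\omega_i\|^2+\|Cx_i^f\|^2)$ for all $i$. By (15),

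$$\|y_i^f-\theta z_i^f\|\le(\sqrt{1+\eta}+\sqrt2\,\eta)\,\mathrm e^{-2\eta}\le(1+2\eta)\mathrm e^{-2\eta}\le1.$$

Thus $\theta\in\mathcal C_f$. ∎

**Remark 4.** Taking $c$ as a leading eigenvector of $S_x\ne0$ gives a certificate of infeasibility. If the right side of (14) exceeds $-\frac12\log\|S_x\|$, no causal controller can guarantee the state constraint from rest, even with unbounded inputs. Revealing a matrix one direction at a time is the resisting-oracle technique of [24], which was used for control in [14]. The new steps are the determinant $V_t$, which makes all $k$ directions count however the controller probes, and the randomization that preserves every offline sample constraint.

### 4.2 Optimality for Fully Actuated Systems

Define the smallest worst-case peak

$$\Gamma^\star=\inf_{\text{causal controllers}}\ \sup_{\theta\in\mathcal C_f}\ \sup_{\|w_t\|\le1}\ \sup_{t\ge0}\|x_t\|,$$

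where $x_0=0$ and the input is unconstrained.

**Theorem 4.** Consider Case K with $B_s$ of full row rank, and suppose Assumptions 1 and 2 hold. Then Algorithm 1, with suitable parameters and $x_0=0$, ensures

$$\sup_t\|x_t\|\le25(1+\Psi_A)\,\mathrm e^{\Psi_A/2}.\tag{17}$$

Consequently, along any sequence of such problems with $\inf s_f>0$ and $\Psi_A/\Lambda\to\infty$, in fixed or growing dimension,

$$\log\Gamma^\star=\big(\tfrac12+o(1)\big)\Psi_A,$$

and Algorithm 1 attains this exponent.

**Proof.** Put $\mu=1/(4+4\Psi_A)$ and

$$\rho=\mathrm e^{-\mu/2},\qquad|x|_\theta=\rho\|x\|,\qquad Z=\operatorname{diag}(\mathrm e^{2\mu}I,\ \zeta I),\qquad\sigma=\mathrm e^{2\mu},\qquad\bar r=2/\mu.$$

For $\theta=[A\ B_s]$, the input $u=-B_s^\dagger Ax$ gives $\theta z=0$. Since $\mathcal C_f$ is compact, a sufficiently large $\zeta$ ensures $\|z\|_{Z^{-1}}\le\rho\|x\|$ for all $\theta\in\mathcal C_f$. Thus Assumption 3 holds with $\beta=1$. Condition (7) holds because $q^2\le\mu/4+\mathrm e^{-\mu}<1$.

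In Case K, the index does not depend on $\zeta$. Since $4\mu\le1$,

$$\Psi_0\le\mathrm e^{4\mu}\Psi_A\le(1+8\mu)\Psi_A\le\Psi_A+2.$$

Theorem 1 gives $\|x_t\|\le\rho^{-1}\bar r\,\mathrm e^{\Psi_0/2}\le8\mathrm e^{9/8}(1+\Psi_A)\mathrm e^{\Psi_A/2}$, which implies (17). For the converse, divide (14) by $\Psi_A$, pass to the limit for fixed $\epsilon$, and let $\epsilon\to0$. ∎

**Remark 5.** Knowledge of $B_s$ matters in Theorem 4. Suppose that in Case U the data form one trajectory, and that some unit vector $c$ satisfies $|c^\top x|\le\frac12\sqrt{s_f}$ for all its states, including the last. With $\theta^\circ$ attaining the slack, the system $(I-cc^\top)\theta^\circ+[cc^\top\ 0]$ has squared residuals at most $(1-s_f)+s_f=1$. It is consistent and has an uncontrollable eigenvalue at $1$, so $\Gamma^\star=\infty$. The hypothesis of Theorem 2 excludes such data.

## 5 Examples

The first example uses the setting of [1], with a single trajectory and both matrices unknown. The second illustrates the dependence on the dimension. Both are solved analytically.

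### 5.1 Data Without a Robust Gain

Let $n=m=1$, and consider the trajectory with states $\frac12,0,10$ and inputs $0,10$. Then $\mathcal C_f=[-2,2]\times[0.9,1.1]$. No static gain stabilizes both $(A,B)=(2,1)$ and $(-2,1)$. Hence the SDP of [1] is infeasible, however wide the constraints are.

Now take $L=0$, $W=10H$ and $\tau=(4H,H/10)$, with $H$ so large that $H_1>0$. The difference of the two sides of the matrix inequality in (9) has the quadratic form

$$(\xi,a,b)\mapsto(H_1-4.1H)\xi^2+10H\big(b^2+(\xi-b)^2\big)\ge(H_1+0.9H)\xi^2.$$

By Proposition 1 and Theorem 1, Algorithm 1 satisfies all sufficiently wide constraints and stores finitely many online samples.

### 5.2 Dependence on the Dimension

Let $B_s=I$ be known. Take $T=n$ one-step experiments in which $x_i^f$ is $s\ge1$ times the $i$th coordinate vector. Some $\hat A$ fits these data exactly, so $s_f=1$. The constraints in (13) force $M_{ii}\le s^{-2}$. By Jensen's inequality, $M=s^{-2}I$ is optimal, and

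$$\Psi_A=\frac{n}{\mathrm es^2}.$$

Both $\hat A\pm\Delta$ are consistent for $\Delta=\mathbf 1\mathbf 1^\top/(s\sqrt n)$. A common gain with a common quadratic Lyapunov function would make $\Delta$ a contraction in the corresponding norm. This requires $s>\sqrt n$.

For $s=\sqrt{n/\log n}$ and $n\ge3$, such a design is therefore impossible. Nevertheless, (17) gives a peak of at most $25(1+\log n)\,n^{1/(2\mathrm e)}$. For weaker data with $n/(s^2\log n)\to\infty$, Theorem 4 gives

$$\Gamma^\star=\exp\Big((1+o(1))\frac{n}{2\mathrm es^2}\Big).$$

## 6 Conclusion

We introduced a convex index of noisy full-rank data that bounds the constraint margin needed for online learning. The resulting min-max MPC scheme requires no common gain and no online excitation, and it stores finitely many samples. For data with positive slack, the state part of the index limits every deterministic causal controller. For a known input matrix of full row rank and unconstrained inputs, it gives the optimal exponent of the peak when the slack is bounded below and the index dominates $\log T$.

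For underactuated systems or an unknown input matrix, our upper and lower bounds need not match. It also remains open whether the term $\Psi^2$ in Theorem 2 is necessary.
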